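# A Direct Proof of the Pontryagin Type Conditions for Differential Inclusions with Free Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rowland and Vinter gave optimality conditions, in terms of a Carathéodory selection, for state constrained differential inclusion problems with free endtimes. The velocity sets are compact, convex, measurable in time and Lipschitz in the state, with integrable bounds that are essentially bounded near the optimal endtimes. Each endtime is either fixed or is a time at which the state constraint holds strictly. We prove their theorem under the same hypotheses, after correcting misprints in its statement. The original proof rests on the free time Hamiltonian inclusion. Ours uses no earlier necessary condition of dynamic optimization. It consists of one application of Ekeland's principle, the expansion of a sum of squares, and one passage to the limit.

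## 1. Introduction

We are concerned with the problem

$$
\begin{aligned}
&\text{Minimize } g(a,b,x(a),x(b))\\
&\text{over intervals } [a,b] \text{ and arcs } x\in AC([a,b];\mathbb R^n) \text{ such that}\\
&\quad \dot x(t)\in F(t,x(t))\quad\text{a.e. } [a,b],\\
&\quad (a,b,x(a),x(b))\in S,\\
&\quad h(t,x(t))\le 0\quad\text{for all } t\in[a,b]\cap J.
\end{aligned}\tag{P}
$$

Arcs are extended as constants beyond their endtimes. Fix a local minimizer $z\in AC([\alpha,\beta];\mathbb R^n)$ with $\alpha<\beta$. Thus $z$ is admissible and, for some $w>0$, no admissible arc with

$$|a-\alpha|<w,\qquad |b-\beta|<w,\qquad \|x-z\|_\infty<w$$

has smaller cost. Put

$$\bar e=(\alpha,\beta,z(\alpha),z(\beta)),\qquad \Omega=\{(t,x):\alpha-w<t<\beta+w,\ |x-z(t)|<w\}.$$

The hypotheses are those of Rowland and Vinter [13]. In them, $\psi_F$ and $K_F$ are non-negative functions in $L^1(\alpha-w,\beta+w)$, essentially bounded by a constant $M$ within distance $w$ of $\alpha$ and of $\beta$.

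**(H1)** *The values of $F$ on $\Omega$ are non-empty, compact and convex.*

**(H2)** *On $\Omega$, $F$ is measurable in $t$ and $F(t,x)\subset\psi_F(t)B$, where $B$ is the closed unit ball.*

**(H3)** *$F(t,y)\subset F(t,x)+K_F(t)|y-x|B$ whenever $(t,x),(t,y)\in\Omega$.*

**(H4)** *$J$ is closed. On $\Omega$, $h$ is continuous, and Lipschitz in $x$ with constant $K_h$.*

**(H5)** *$S$ is closed, and $g$ is Lipschitz with constant $K_g$ on the set of points whose four components are each within $w$ of those of $\bar e$.*

Kaskosz and Lojasiewicz [10] introduced necessary conditions in which the costate inclusion involves a selection of $F$, in place of the Hamiltonian

$$H(t,x,p)=\max_{v\in F(t,x)}\langle p,v\rangle .$$

Frankowska and Kaskosz [9] added state constraints. Loewen and Vinter [11] deduced the conditions of [10] from the Hamiltonian inclusion by shrinking $F$ towards the selection. Rowland and Vinter [13] did the same for (P). Their argument is short because the main work is contained in the theorem of Clarke, Loewen and Vinter [7], whose proof by proximal analysis is the subject of a separate paper. The books [14, 2] develop the free time and state constrained theory in stages, starting from necessary conditions for simpler problems. Refined endtime conditions are given in [2] and, for sweeping processes, in [1].

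The proof below starts from Ekeland's principle and finite dimensional calculus. It needs no maximum principle, no Hamiltonian or Euler–Lagrange inclusion, and no existence or stability theorem for differential equations or inclusions. It has three ingredients.

1. By compactness, finitely many instances of the state constraint exclude all nearby arcs that lower the cost by a given amount.
2. The velocity is chosen in $F(t,y)$, where $y$ is a control, and $|x-y|^2$ is penalized. The arguments of $g$ and $h$ are detached from $x$ in the same way. The penalty is then quadratic in $x$, and all multipliers have explicit formulas.
3. A switch $\theta\in\{0,1\}$ records where the velocity may leave the selection. Ekeland's principle makes $\theta=0$ outside a small set. Variations with $\theta=0$ give the costate inclusion, and variations with $\theta=1$ give the maximum condition. There is no need to shrink $F$ and take a second limit.

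Most of these devices have precedents. Replacing the state by a penalized control is Clarke's decoupling method [5, 6]. Applying Ekeland's principle to a shifted cost is also due to Clarke (see [4]), and the root of a sum of squares is a customary penalty (see [3]). The distance between switches is Ekeland's metric on controls [8]. State constraints are approximated by finitely many conditions in [15], among other places. The treatment of endtimes through essential values comes from the work of Clarke, Loewen and Vinter (see [7, 14]). What we contribute is the use of the switch, and an arrangement in which a single inequality handles the dynamics, the state constraint and the endtimes together.

We write $\partial$ for Clarke's generalized gradient or Jacobian, $d_S$ for the distance to $S$, $f_+=\max\{f,0\}$, and $\|\mu\|$ for the mass of a non-negative measure. As in [13],

$$\partial_x^+h(t,x)=\operatorname{co}\{\lim\gamma_i:\ \gamma_i\in\partial_xh(t_i,x_i),\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

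A number $k$ belongs to $\operatorname{ess}_{t\to\tau}f(t)$, the set of *essential values* of $f$ at $\tau$, if $\{t:|t-\tau|<\delta,\ |f(t)-k|<\delta\}$ has positive measure for every $\delta>0$. If $f$ is essentially bounded near $\tau$, its essential lower and upper limits at $\tau$ are essential values.

## 2. The Pontryagin Type Conditions

**Definition 2.1.** A *Carathéodory selection* of $F$ is a map $\phi:\Omega\to\mathbb R^n$ with $\phi(t,x)\in F(t,x)$ such that $\{\phi\}$ satisfies (H1)–(H3), with some function $K_\phi$ in the role of $K_F$.

Call an endtime $\tau\in\{\alpha,\beta\}$ *inactive* if $h(\tau,z(\tau))<0$. Call it *fixed* if the corresponding time component of every point of $S$ equals $\tau$.

**Theorem 2.1.** *Let $z$ be a local minimizer for* (P). *Assume* (H1)–(H5), *and that each endtime is inactive or fixed. Let $\phi$ be any Carathéodory selection with $\dot z(t)=\phi(t,z(t))$ a.e. on $[\alpha,\beta]$.*

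*Then there are numbers $\lambda\ge0$, $k_0$, $k_1$, an arc $p\in AC([\alpha,\beta];\mathbb R^n)$, a non-negative Borel measure $\mu$ on $[\alpha,\beta]$ and a measurable function $\gamma$, with $\lambda+\|p\|_\infty+\|\mu\|=1$, for which the following hold. Here*

$$q(t)=p(t)+\int_{[\alpha,t)}\gamma\,d\mu ,$$

*and $r$ is any sufficiently large number.*

$$-\dot p(t)\in q(t)\,\partial_x\phi(t,z(t))\quad\text{a.e. }[\alpha,\beta],\tag{2.1}$$

$$H(t,z(t),q(t))=\langle q(t),\phi(t,z(t))\rangle\quad\text{a.e. }[\alpha,\beta],\tag{2.2}$$

$$k_0\in\operatorname{co}\operatorname*{ess}_{t\to\alpha}H(t,z(\alpha),p(\alpha)),\tag{2.3}$$

$$k_1\in\operatorname{co}\operatorname*{ess}_{t\to\beta}H(t,z(\beta),q(\beta)),\tag{2.4}$$

$$\Big(-k_0,\ k_1,\ p(\alpha),\ -p(\beta)-\int_{[\alpha,\beta]}\gamma\,d\mu\Big)\in r\,\partial d_S(\bar e)+\lambda\,\partial g(\bar e),\tag{2.5}$$

$$\gamma(t)\in\partial_x^+h(t,z(t))\quad\mu\text{-a.e.},\tag{2.6}$$

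$$\operatorname{Supp}\mu\subset\{t\in[\alpha,\beta]\cap J:\partial_x^+h(t,z(t))\ne\varnothing\}.\tag{2.7}$$

This is Theorem 2.1 of [13]. The two remarks below compare it with the printed text and are not used in the proof.

*Misprints.* The printed statement has $\lambda\le0$ for $\lambda\ge 0$, and has $\partial_xH(t,z,q)$ on the right of (2.1). Our (2.1) is the inclusion announced in [13, (1.3)] and obtained there as the limit of [13, (3.12)].

With the partial generalized gradient of $H$, the statement would be false. To see this, minimize $x_2(1)$ on the fixed interval $[0,1]$, with $x(0)=0$, $h\equiv-1$ and

$$F(x)=\{(u,\ |x_1|-x_1+ux_1):|u|\le1\}.$$

Since $x_2(1)=\int_0^1(|x_1|-x_1)\,dt+\frac12x_1(1)^2$, the arc $z=0$ is optimal. Here $\mu=0$ and $H=|p_1+p_2x_1|+p_2(|x_1|-x_1)$. Condition (2.2) gives $p_1\equiv0$, while the printed inclusion and (2.5) give $p_2\equiv-\lambda$. Then $H(t,x,p(t))=\lambda x_1$, so $\lambda=-\dot p_1=0$ and all multipliers vanish.

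*Endtime conditions in terms of $\phi$.* Relations (3.14) and (3.15) of [13] lead to (2.3) and (2.4) with $\langle p,\phi(t,x)\rangle$ in place of $H(t,x,p)$. This variant follows by applying Theorem 2.1 after replacing $F$ by $\{\phi\}$ for $t\notin[\alpha,\beta]$. Indeed, $q$ is continuous near an inactive endtime $\tau$. By (2.2), the new Hamiltonian at $(t,z(\tau),q(\tau))$ therefore differs from $\langle q(\tau),\phi(t,z(\tau))\rangle$ by a term with essential limit zero at $\tau$. At a fixed endtime the corresponding number $k_0$ or $k_1$ is arbitrary, as the end of Section 3 shows.

## 3. Proof of Theorem 2.1

We use Ekeland's principle [8] in the following form.

**Theorem 3.1.** *Let $\Phi\ge0$ be continuous on a complete metric space $(X,\rho)$, let $\varepsilon>0$, and suppose $\Phi(\bar\omega)\le\varepsilon^3$. Then some $\omega\in X$ satisfies*

$$\rho(\omega,\bar\omega)\le\varepsilon^2,\qquad\Phi(\omega)\le\varepsilon^3,\qquad\Phi(\omega')\ge\Phi(\omega)-\varepsilon\rho(\omega',\omega)\quad\text{for all }\omega'\in X.$$

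We also use these rules for Lipschitz functions on Euclidean space [4, Chapter 2].

* Generalized gradients and Jacobians are non-empty, compact, convex and bounded by the Lipschitz constant. They have closed graphs.
* $0\in\partial f$ at a local extremum, $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$, $\partial(\frac12f_+^2)\subset f_+\partial f$, and $\partial\langle q,f\rangle=q\,\partial f$ for constant $q$.
* If $s$ minimizes $f$ locally on $S$, and $f$ is $r$-Lipschitz near $s$, then $0\in\partial f(s)+r\,\partial d_S(s)$.

Finally, for measurable $y(\cdot)$ and $q(\cdot)$, the point of $F(t,y(t))$ nearest to a given vector is measurable in $t$, and a point of $F(t,y(t))$ maximizing $\langle q(t),\cdot\rangle$ can be chosen measurably [12, Chapter 14].

The following closure property is standard.

**Lemma 3.2.** *Let arcs $f_i$ converge uniformly to $f$ on a compact interval, with all $|\dot f_i|$ bounded by one integrable function. Then $f$ is absolutely continuous and, for a.e. $t$, $\dot f(t)$ lies in the convex hull of the cluster points of $\dot f_i(t)$.*

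*Proof.* The common bound gives absolute continuity. By Fatou's lemma,

$$\langle\xi,f(t')-f(t)\rangle\le\int_t^{t'}\limsup_i\langle\xi,\dot f_i\rangle\qquad(t<t').$$

Hence, for a.e. $t$, we have $\langle\xi,\dot f(t)\rangle\le\limsup_i\langle\xi,\dot f_i(t)\rangle$ for all rational $\xi$. The right side is the support function of the compact set of cluster points. ∎

Put $K=1+\psi_F+K_F+K_\phi$. Choose $0<\varepsilon_0<\min\{\frac13,w,\frac12(\beta-\alpha)\}$ so that, for each inactive endtime $\tau$,

$$h(t,\eta)<0\quad\text{whenever } |t-\tau|\le\varepsilon_0 \text{ and } |\eta-z(t)|\le\varepsilon_0.\tag{3.1}$$

Fix $\varepsilon\in(0,\varepsilon_0]$, and set

$$I=[t^-,t^+]=[\alpha-\varepsilon,\beta+\varepsilon],\qquad G=g-g(\bar e)+\varepsilon^3 .$$

The letter $C$ denotes constants independent of $\varepsilon$.

### Reduction to finitely many times

Let $A$ be the set of triples $(a,b,x)$, with $x\in AC(I;\mathbb R^n)$, such that

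* $|a-\alpha|$, $|b-\beta|$ and $\|x-z\|_\infty$ are at most $\varepsilon$;
* $\dot x\in F(t,x)$ a.e. on $[a,b]$, and $\dot x=0$ a.e. elsewhere;
* the point $e=(a,b,x(a),x(b))$ lies in $S$, and $G(e)\le0$.

By the Arzelà–Ascoli theorem, Lemma 3.2 and the convexity of the values of $F$, the set $A$ is compact in $\mathbb R^2\times C(I;\mathbb R^n)$.

Since $z$ is a local minimizer, each member of $A$ has $h(t,x(t))>0$ at some $t\in[a,b]\cap J$. This $t$ lies in $[\alpha,\beta]$, because an endtime that can move is inactive, and then (3.1) applies. The open sets $\{h(t,x(t))>0\}$, indexed by $t\in[\alpha,\beta]\cap J$, thus cover $A$. So there is a finite, possibly empty, set $T\subset[\alpha,\beta]\cap J$ such that

$$\text{each member of }A\text{ has }h(t,x(t))>0\text{ for some }t\in T.\tag{3.2}$$

### The auxiliary problem

Define the compact sets

$$
\begin{aligned}
U(t)&=\{(y,v,\theta):\ |y-z(t)|\le\varepsilon,\ v\in F(t,y),\ \theta\in\{0,1\},\ v=\phi(t,y)\text{ if }\theta=0\},\\
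U_0(t)&=\{(y,0,0):\ |y-z(t)|\le\varepsilon\}.
\end{aligned}
$$

A *process* $\omega=(a,b,x,u)$ consists of times with $|a-\alpha|\le\varepsilon$ and $|b-\beta|\le\varepsilon$, an arc $x\in AC(I;\mathbb R^n)$, and a measurable control $u=(y,v,\theta)$ such that, almost everywhere,

$$\dot x=v,\qquad u(t)\in U(t)\ \text{ on }[a,b],\qquad u(t)\in U_0(t)\ \text{ on }I\setminus[a,b].$$

Its endpoint is $e=(a,b,x(a),x(b))=(a,b,x(t^-),x(t^+))$. Write $|u|_t=K(t)|y|+|v|+|\theta|$ and

$$\rho(\omega',\omega)=|a'-a|+|b'-b|+|x'(t^-)-x(t^-)|+\int_I|u'(t)-u(t)|_t\,dt .$$

With controls identified when equal a.e., the processes form a complete metric space. This is because an $L^1$ convergent sequence has an a.e. convergent subsequence, and $U(t)$ and $U_0(t)$ are closed. Note that $\|x'-x\|_\infty\le\rho$ and $|e'-e|\le2\rho$.

For $s\in S\cap(\bar e+\varepsilon B)$ and $\eta=(\eta_t)_{t\in T}$ with $|\eta_t-z(t)|\le\varepsilon$, put

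$$Q(\omega;s,\eta)=G(s)_+^2+|e-s|^2+\sum_{t\in T}\big(h(t,\eta_t)_+^2+|x(t)-\eta_t|^2\big)+\int_IK|x-y|^2dt,$$

$$\Phi(\omega)=\min_{s,\eta}\,Q(\omega;s,\eta)^{1/2}.$$

The minimum is over a fixed compact set, and $\Phi$ is continuous. Also $\Phi>0$ everywhere. For if $Q=0$, then $y=x$ a.e., $(a,b,x)\in A$, and $h(t,x(t))\le0$ on $T$, contrary to (3.2).

The process $\bar\omega=(\alpha,\beta,z,(z,\dot z,0))$ has $\Phi(\bar\omega)\le\varepsilon^3$. From now on $\omega$ is the process supplied by Theorem 3.1, and $(s,\eta)$ attains the minimum defining $\Phi(\omega)$. Each of

$$|a-\alpha|,\quad|b-\beta|,\quad\|x-z\|_\infty,\quad|s-\bar e|,\quad|\eta_t-z(t)|$$

is at most $2\varepsilon^2+\varepsilon^3<\varepsilon$. On the set

$$E=\{t\in I:\ \theta(t)=1\ \text{ or }\ |y(t)-z(t)|=\varepsilon\}$$

the integrand in $\rho(\omega,\bar\omega)$ is at least $\varepsilon$. Hence $\operatorname{meas}E\le\varepsilon$.

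### The multipliers

Let $c=\big(\Phi(\omega)+\sum_{t\in T}h(t,\eta_t)_+\big)^{-1}$, and define

$$\lambda=c\,G(s)_+,\qquad\zeta=(\zeta^a,\zeta^b,\zeta^-,\zeta^+)=c(e-s),\qquad\mu=c\sum_{t\in T}h(t,\eta_t)_+\,\delta_t .$$

Then $c\Phi(\omega)+\|\mu\|=1$, so $\lambda$, $|\zeta|$ and $\|\mu\|$ are at most $1$.

The point $s$ minimizes $\frac c2(G_+^2+|e-\cdot|^2)$ locally on $S$, and this function is $(K_g+2)$-Lipschitz near $s$. Therefore

$$\zeta\in\lambda\,\partial g(s)+(K_g+2)\,\partial d_S(s).\tag{3.3}$$

Likewise $\eta_t$ is an unconstrained local minimizer of $h(t,\cdot)_+^2+|x(t)-\cdot|^2$. So, for $t\in T$,

$$c\,(x(t)-\eta_t)=\gamma(t)\,\mu(\{t\})\quad\text{for some }\gamma(t)\in\partial_xh(t,\eta_t).\tag{3.4}$$

Define an arc $p$ and a function $q$ on $I$ by

$$\dot p=cK(x-y),\qquad q(t)=p(t)+\int_{[t^-,t)}\gamma\,d\mu,\qquad q(t^+)=-\zeta^+ .\tag{3.5}$$

The Cauchy–Schwarz inequality gives $\int_I|\dot p|\le c\Phi(\omega)\|K\|_1^{1/2}\le\|K\|_1^{1/2}$. As $|\gamma|\le K_h$, it follows that $|p|,|q|\le C$.

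### The variational inequality

Let $\omega'$ be any process. Write $\rho=\rho(\omega',\omega)$, $\Delta x=x'-x$, and so on. Since $c\Phi(\omega)\le1$, Theorem 3.1 gives

$$\tfrac c2\big[Q(\omega';s,\eta)-Q(\omega;s,\eta)\big]\ge\tfrac c2\big[\Phi(\omega')^2-\Phi(\omega)^2\big]\ge c\Phi(\omega)\big[\Phi(\omega')-\Phi(\omega)\big]\ge-\varepsilon\rho .$$

Expand the squares on the left, using (3.4), (3.5) and

$$|x'-y'|^2=|x-y'|^2+2\langle x-y,\Delta x\rangle-2\langle\Delta y,\Delta x\rangle+|\Delta x|^2 .$$

Because $\|\Delta x\|_\infty\le\rho$ and $\int_IK|\Delta y|\le\rho$, the left side equals

$$\langle\zeta,\Delta e\rangle+\int_I\langle\Delta x,dq\rangle+\frac c2\int_IK\big(|x-y'|^2-|x-y|^2\big)dt+O(\rho^2),$$

where $dq=\dot p\,dt+\gamma\,d\mu$. The constant in $O(\rho^2)$ may depend on $\varepsilon$ but not on $\omega'$. Integration by parts gives

$$\int_I\langle\Delta x,dq\rangle=-\langle\zeta^+,\Delta x(t^+)\rangle-\langle p(t^-),\Delta x(t^-)\rangle-\int_I\langle q,\Delta v\rangle\,dt .$$

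For $u'=(y',v',\theta')$ put

$$W(t,u')=\langle q(t),v'\rangle-\tfrac c2K(t)|x(t)-y'|^2 .$$

We have shown that every process $\omega'$ satisfies

$$\int_I\big[W(t,u'(t))-W(t,u(t))\big]dt\le\zeta^a\Delta a+\zeta^b\Delta b+\langle\zeta^--p(t^-),\Delta x(t^-)\rangle+\varepsilon\rho+O(\rho^2).\tag{3.6}$$

We now vary the initial state, the endtimes and the control in turn.

*The initial state.* Adding a small constant vector to $x$, and changing nothing else, gives

$$|\zeta^--p(t^-)|\le\varepsilon.\tag{3.7}$$

In the remaining variations $x(t^-)$ is unchanged.

*The endtimes.* For small $\sigma>0$, take $b'=b+\sigma$. On $(b,b')$ use the control $(y,v',1)$, where $v'(t)\in F(t,y(t))$ attains $H(t,y(t),q(t))$. Alternatively, take $b'=b-\sigma$ and use $(y,0,0)$ on $(b',b)$. In both cases $\rho\le(M+2)\sigma$, and (3.6) gives, respectively,

$$\int_b^{b+\sigma}H(t,y,q)\,dt\le\sigma\zeta^b+C\varepsilon\sigma+O(\sigma^2),\qquad\sigma\zeta^b\le\int_{b-\sigma}^b\langle q,v\rangle\,dt+C\varepsilon\sigma+O(\sigma^2).$$

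Since $\langle q,v\rangle\le H(t,y,q)$ a.e. on $[a,b]$, dividing by $\sigma$ and letting $\sigma\downarrow0$ yields

$$\operatorname*{ess\,inf}_{|t-\beta|<\varepsilon}H(t,y(t),q(t))-C\varepsilon\ \le\ \zeta^b\ \le\ \operatorname*{ess\,sup}_{|t-\beta|<\varepsilon}H(t,y(t),q(t))+C\varepsilon.\tag{3.8}$$

The choices $a'=a-\sigma$ and $a'=a+\sigma$ give the same inequalities with $\alpha$ and $-\zeta^a$ in place of $\beta$ and $\zeta^b$.

*The control.* For a.e. $t\in[a,b]$,

$$W(t,u')-W(t,u(t))\le\varepsilon|u'-u(t)|_t\quad\text{for all }u'\in U(t),\tag{3.9}$$

and the same holds with $U_0(t)$ for a.e. $t\in I\setminus[a,b]$.

To prove this, replace $u$ on $[t,t+\sigma]$ by a measurable selection $u'(\cdot)$ of the relevant control set. At a Lebesgue point $t$ of the integrands in (3.6) and in $\rho$, we have $\rho=O(\sigma)$. Dividing (3.6) by $\sigma$ and letting $\sigma\downarrow0$ gives (3.9) for the value $u'(t)$. It remains to use countably many selections whose values are dense for each $t$. For these, take $y'=z(t)+\xi$ with $\xi\in\varepsilon B$ rational. In $U_0(t)$ use $(y',0,0)$. In $U(t)$ use $(y',\phi(t,y'),0)$ and $(y',v',1)$, where $v'$ is the point of $F(t,y')$ nearest to a rational vector.

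We make three choices in (3.9). First take $y'=x(t)$, $\theta'=\theta(t)$, and an allowed $v'$ with $|v'-v|\le K|x-y|$. This gives $\frac c2K|x-y|^2\le(|q|+2\varepsilon)K|x-y|$, so

$$c|x-y|\le2|q|+4\varepsilon\quad\text{and}\quad|\dot p|\le CK\qquad\text{a.e. }I.\tag{3.10}$$

Next, for $t\in[a,b]\setminus E$, take $y'=y(t)$, $\theta'=1$ and any $v'\in F(t,y(t))$. This gives

$$H(t,y,q)\le\langle q,\phi(t,y)\rangle+2\varepsilon K\qquad\text{a.e. }[a,b]\setminus E.\tag{3.11}$$

Finally, for the same $t$, take $u'=(y',\phi(t,y'),0)$. We find that $y(t)$ is an unconstrained local maximizer of

$$y'\mapsto\langle q(t),\phi(t,y')\rangle-\tfrac c2K(t)|x(t)-y'|^2-2\varepsilon K(t)|y'-y(t)| .$$

By the sum rule and (3.5),

$$-\dot p\in q\,\partial_x\phi(t,y)+2\varepsilon KB\qquad\text{a.e. }[a,b]\setminus E.\tag{3.12}$$

*Nontriviality.* By the definitions of the multipliers,

$$(c\Phi(\omega))^2=\lambda^2+|\zeta|^2+\sum_{t\in T}(1+|\gamma(t)|^2)\,\mu(\{t\})^2+\int_IK\,(c|x-y|)^2dt .$$

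Near the endtimes $|H(t,y,q)|\le M|q|$. So (3.5), (3.7), (3.8) and (3.10) bound both $|\zeta|$ and $c|x-y|$ by $C(\|q\|_\infty+\varepsilon)$. As $\|q\|_\infty\le\|p\|_\infty+K_h\|\mu\|$, we obtain

$$1=c\Phi(\omega)+\|\mu\|\le C\big(\lambda+\|p\|_\infty+\|\mu\|+\varepsilon\big).\tag{3.13}$$

### Convergence

Take $\varepsilon_i=2^{-i}\varepsilon_0$ and attach the index $i$ to the objects constructed above. Letters without an index will now denote limits. Extend $p_i$ by constants to $[\alpha-\varepsilon_0,\beta+\varepsilon_0]$. On the compact set $([\alpha,\beta]\cap J)\times K_hB$, consider the measures

$$\pi_i=\sum_{t\in T_i}\mu_i(\{t\})\,\delta_{(t,\gamma_i(t))}.$$

Along a subsequence, $\lambda_i\to\lambda$, $\zeta_i\to\zeta$ and $\pi_i\to\pi$ weak star. By (3.10) we may also suppose that $p_i\to p$ uniformly. The arc $p$ is constant to the left of $\alpha$ and to the right of $\beta$. Let $\mu$ be the first marginal of $\pi$. Then $\|\mu_i\|\to\|\mu\|$, and (3.13) gives

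$$\lambda+\max_{[\alpha,\beta]}|p|+\|\mu\|>0.\tag{3.14}$$

*The state constraint.* Each $(t,\xi)\in\operatorname{Supp}\pi$ is a limit of atoms $(t_i,\gamma_i(t_i))$ of the $\pi_i$. By (3.4), $\gamma_i(t_i)$ is a generalized gradient of $h(t_i,\cdot)$ at a point within $\varepsilon_i$ of $z(t_i)$. At that point $h(t_i,\cdot)$ is positive, since the atom has positive mass. Thus $\xi\in\partial_x^+h(t,z(t))$. As $\operatorname{Supp}\mu$ is the projection of the compact set $\operatorname{Supp}\pi$, this proves (2.7).

Disintegrate $\pi$ as $\pi^t(d\xi)\,\mu(dt)$ and put $\gamma(t)=\int\xi\,\pi^t(d\xi)$. For $\mu$-a.e. $t$, the probability measure $\pi^t$ is carried by a compact subset of the convex set $\partial_x^+h(t,z(t))$. This proves (2.6).

Define $q$ as in the theorem. Weak star convergence of $\pi_i$ gives $\int\gamma_i\,d\mu_i\to\int\gamma\,d\mu$. It also gives $q_i(t)\to q(t)$ at each $t\in[\alpha,\beta]$ that is not an atom of $\mu$.

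*The costate inclusion and the maximum condition.* We have $|y_i-z|\le\varepsilon_i$ a.e. and $\sum_i\operatorname{meas}E_i<\infty$. By the Borel–Cantelli lemma, almost every $t\in(\alpha,\beta)$ lies in $[a_i,b_i]\setminus E_i$ for all large $i$. The limit of (3.11) then gives (2.2), the reverse inequality holding because $\phi\in F$. By (3.12), every cluster point of $-\dot p_i(t)$ lies in the convex set $q(t)\,\partial_x\phi(t,z(t))$. Lemma 3.2 gives (2.1).

*Transversality.* Put $k_0=-\zeta^a$ and $k_1=\zeta^b$. The limits of (3.3), (3.5) and (3.7) give (2.5) with $r=K_g+2$.

Suppose that $\beta$ is inactive. By (3.1), no $\mu_i$ has mass within $\varepsilon_0$ of $\beta$. Hence $\mu(\{\beta\})=0$, and $\sup_{|t-\beta|<\varepsilon_i}|q_i(t)-q(\beta)|\to0$. For large $i$ and a.e. $t$ with $|t-\beta|<\varepsilon_i$,

$$|H(t,y_i(t),q_i(t))-H(t,z(\beta),q(\beta))|\le M|q_i(t)-q(\beta)|+M|q(\beta)|\,|y_i(t)-z(\beta)|,$$

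and the right side tends to zero uniformly. By (3.8), $k_1$ lies between the essential lower and upper limits of $H(\cdot,z(\beta),q(\beta))$ at $\beta$. This is (2.4).

Suppose instead that $\beta$ is fixed. Then $d_S(a,b,\cdot,\cdot)\ge|b-\beta|$, with equality at $\bar e$. So both unit vectors along the $b$ axis belong to the convex set $\partial d_S(\bar e)$. We may therefore change $k_1$ arbitrarily in (2.5), provided we increase $r$ by the size of the change. Choosing for $k_1$ an essential value of $H(\cdot,z(\beta),q(\beta))$ at $\beta$ gives (2.4).

The same two arguments at $\alpha$ give (2.3). Since $\partial d_S(\bar e)$ is convex and contains $0$, (2.5) persists for all larger $r$. Finally, divide $\lambda$, $p$, $\mu$, $k_0$, $k_1$ and $r$ by the positive number in (3.14). This preserves (2.1)–(2.7) and gives $\lambda+\|p\|_\infty+\|\mu\|=1$. ∎

## References

1. P. Bettiol, P. Bruneau, and J. Rouot, Necessary conditions for free end-time sweeping process problems, arXiv:2610.09750 (2026).
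2. P. Bettiol and R. B. Vinter, "Principles of Dynamic Optimization," Springer, Cham, 2024.
3. L. Bourdin, Note on Pontryagin maximum principle with running state constraints and smooth dynamics – Proof based on the Ekeland variational principle, arXiv:1604.04051 (2016).
4. F. H. Clarke, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
5. F. H. Clarke, A decoupling principle in the calculus of variations, *J. Math. Anal. Appl.* **172** (1993), 92–105.
6. F. H. Clarke, Necessary conditions in dynamic optimization, *Mem. Amer. Math. Soc.* **173**, No. 816 (2005).
7. F. H. Clarke, P. D. Loewen, and R. B. Vinter, Differential inclusions with free time, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **5** (1988), 573–593.
8. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974), 324–353.
9. H. Frankowska and B. Kaskosz, A maximum principle for differential inclusions with state constraints, *Systems Control Lett.* **11** (1988), 189–194.
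10. B. Kaskosz and S. Lojasiewicz, A maximum principle for generalized control systems, *Nonlinear Anal.* **9** (1985), 109–130.
11. P. D. Loewen and R. B. Vinter, Pontryagin-type necessary conditions for differential inclusion problems, *Systems Control Lett.* **9** (1987), 263–265.
12. R. T. Rockafellar and R. J.-B. Wets, "Variational Analysis," Springer, Berlin, 1998.
13. J. D. L. Rowland and R. B. Vinter, Pontryagin type conditions for differential inclusions with free time, *J. Math. Anal. Appl.* **165** (1992), 587–597.
14. R. B. Vinter, "Optimal Control," Birkhäuser, Boston, 2000.
15. S. Yang, The connection between discrete and continuous state constraints optimal control systems: the deterministic case, arXiv:1709.01167 (2017).
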